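# Galerkin Neural Networks: A Short Proof of Convergence with Error Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence and error control theorem for the Galerkin neural networks of Ainsworth and Dong. Completing a single square bounds the angle between the error and the network that maximizes the residual. The accuracy of the basis function, the two-sided error estimate and the error reduction are then read off from this angle. With the same network widths and parameter bounds as in the original proof, the reduction factor $\min\{1,2\tau/(1-\tau)\}$ becomes $\tau$, and the error estimate no longer requires $\tau<1/3$.

## 1. Introduction

Neural network methods for differential equations seldom come with a means of deciding whether the computed solution is accurate. Ainsworth and Dong [1] addressed this for symmetric variational problems. Given an approximation $u_{i-1}$ to the solution $u$, their method selects a network $\varphi_i^{NN}$ of unit energy norm that maximizes the residual, adds it to a basis, and computes a new Galerkin approximation $u_i$. The maximal value $\eta_i$ serves as an error estimator.

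Their main result [1, Corollaries 2.9 and 2.10] is as follows. Write $\|\cdot\|$ for the energy norm and $\varphi_i=(u-u_{i-1})/\|u-u_{i-1}\|$ for the direction of the error. Given $\tau_i\in(0,1)$, if the width and parameter bound at each step exceed thresholds depending on $\tau_i$ and $u_{i-1}$, then

$$\|\varphi_i-\varphi_i^{NN}\|<\frac{2\tau_i}{1-\tau_i},\tag{1.1}$$

$$\frac{1-\tau_i}{1+\tau_i}\,\eta_i\le\|u-u_{i-1}\|\le\frac{1-\tau_i}{1-3\tau_i}\,\eta_i\qquad\text{if }\tau_i<\tfrac13,\tag{1.2}$$

$$\|u-u_j\|\le\|u-u_0\|\prod_{i=1}^j\min\Big\{1,\frac{2\tau_i}{1-\tau_i}\Big\}.\tag{1.3}$$

The proof in [1] identifies the exact maximizer of the residual, approximates it by a network, estimates the effect of normalizing that network, and transfers the estimate to $\varphi_i^{NN}$. Two further arguments lead from (1.1) to (1.2) and (1.3).

Two later analyses are close to this one. For a related collocation method, Weng, Mao and Shen [12, Proposition 3.4] shorten the normalization estimate and obtain the factor $\min\{1,2\tau_i\}$, assuming that the trained network approximates the error to relative accuracy $\tau_i$. Hien [4, Proposition 8] expresses the error reduction and the distance in (1.1) through the cosine of the angle between $\varphi_i$ and $\varphi_i^{NN}$. The convergence rates there take a lower bound for this cosine as a hypothesis on the trained network.

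Here the cosine is bounded directly, by comparing the maximizer with an approximating network *at that network's own length*. The normalization estimate disappears, and so does the perturbation argument for the estimator. What remains is the single chain of inequalities (2.7), from which each conclusion follows in one line.

The underlying geometry is classical. In matching pursuit and the orthogonal greedy algorithm, the dictionary element best correlated with the error also gives its best one-term approximation [2, 7]; see [11] for dictionaries of single neurons. Our contribution is to show that this fact yields all of (1.1)–(1.3), with the original thresholds and better constants.

Section 2 begins with two standard properties of networks, which [1] quotes from the literature and which we prove for completeness. Section 2.1 fixes the variational setting. Section 2.2 contains the main argument, and Section 2.3 iterates it and also treats the conditioning of the Galerkin matrix. Section 3 applies the result to the stopping criterion.

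## 2. Basic Framework & Analysis

Let $\Omega\subset\mathbb R^d$ be bounded and let $s\ge0$. The space $H^s(\Omega)$ consists of the restrictions of functions in $H^s(\mathbb R^d)$, with the quotient norm. This is the usual space on Lipschitz domains; Remark 2.3 covers other conventions. Put $m=\lceil s\rceil$, and let the activation function $\sigma\in C^m(\mathbb R)$ be bounded and nonconstant.

A network of width $n$ with parameters $\theta=(W,b,c)$ is a function

$$v(x;\theta)=\sum_{j=1}^n c_j\,\sigma(x\cdot W_j+b_j),\qquad W_j\in\mathbb R^d,\quad b_j,c_j\in\mathbb R.$$

Set $|\theta|=\max_{ij}|W_{ij}|+\max_j|b_j|+\max_j|c_j|$, and let $V^\sigma_{n,C}$ be the set of networks of width $n$ with $|\theta|\le C$. These sets increase with $n$ and $C$, since neurons with zero parameters may be appended. Their union $V^\sigma$ is a vector space.

The following facts are well known [5, 9]. The density argument is that of Leshno, Lin, Pinkus and Schocken [6]; see also [10].

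**Lemma 2.1.** *Each $V^\sigma_{n,C}$ is compact in $H^s(\Omega)$, and $V^\sigma$ is dense in $H^s(\Omega)$.*

*Proof.* Take a closed cube $Q$ containing $\overline\Omega$ in its interior. Restriction from $C^m(Q)$ to $H^s(\Omega)$ is bounded and has dense range, so it suffices to argue in $C^m(Q)$. The map $\theta\mapsto v(\cdot\,;\theta)\in C^m(Q)$ is continuous, which gives compactness.

Let $M$ be the closure of $V^\sigma$ in $C^m(Q)$. For a sufficiently narrow mollifier $\omega$, the function $\tilde\sigma=\sigma*\omega$ is smooth, bounded and nonconstant, and hence is not a polynomial. Riemann sums show that $\tilde\sigma(x\cdot W+b)\in M$ for all $W,b$. Difference quotients in $W$ converge in $C^m(Q)$, so $M$ also contains

$$\partial_W^\alpha\,\tilde\sigma(x\cdot W+b)\big|_{W=0}=x^\alpha\,\tilde\sigma^{(|\alpha|)}(b)$$

for every multi-index $\alpha$. The last factor is nonzero for some $b$. Thus $M$ contains the polynomials, which are dense in $C^m(Q)$ by the Weierstrass theorem. ∎

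### 2.1. Galerkin Approximation in the Energy Norm

As in [1], let $X\subset H^s(\Omega)$ be a subspace containing the networks. Let $a$ be a bounded symmetric bilinear form on $X$ with $a(v,v)>0$ for $v\ne0$, and let $L$ be a bounded linear functional. We denote by $u\in X$ the solution of

$$a(u,v)=L(v)\qquad\forall v\in X.$$

Write $\|v\|=a(v,v)^{1/2}$ and $B=\{v\in X:\|v\|=1\}$. Since $a$ is bounded, Lemma 2.1 gives

$$V^\sigma_{n,C}\text{ is compact, and }V^\sigma\text{ is dense, in }(X,\|\cdot\|).\tag{2.1}$$

The Galerkin approximation from a finite-dimensional subspace $S\subset X$ is the function $u_S\in S$ with $a(u_S,v)=L(v)$ for all $v\in S$. It is the orthogonal projection of $u$ onto $S$, so

$$a(u-u_S,v)=0\quad\text{and}\quad\|u-u_S\|\le\|u-v\|\qquad\forall v\in S.\tag{2.2}$$

### 2.2. Construction of a Basis Function

Let $u_0\in X$ with $u_0\ne u$, and put $e=u-u_0$ and $\varphi=e/\|e\|$. The residual of $u_0$ is the functional

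$$\langle r(u_0),v\rangle=L(v)-a(u_0,v)=\|e\|\,a(\varphi,v).$$

The new basis function and the error estimator are defined by

$$\varphi^{NN}\in\operatorname*{arg\,max}_{v\in V^\sigma_{n,C}\cap B}\langle r(u_0),v\rangle,\qquad \eta=\langle r(u_0),\varphi^{NN}\rangle.\tag{2.3}$$

By (2.1), a maximizer exists whenever $V^\sigma_{n,C}\cap B$ is nonempty. The next result is the complete analysis of one step.

**Proposition 2.2.** *Let $0<\tau<1$. There are $n(\tau,u_0)\in\mathbb N$ and $C(\tau,u_0)>0$ with the following property. If $n\ge n(\tau,u_0)$ and $C\ge C(\tau,u_0)$, then (2.3) has a solution, and every solution satisfies*

$$\|\varphi-\varphi^{NN}\|<\sqrt2\,\tau,\tag{2.4}$$

$$\eta\le\|u-u_0\|<\frac{\eta}{\sqrt{1-\tau^2}},\tag{2.5}$$

$$\|u-u_S\|<\tau\,\|u-u_0\|,\tag{2.6}$$

*where $S\subset X$ is any finite-dimensional subspace containing $u_0$ and $\varphi^{NN}$.*

*Proof.* By (2.1) there is a network $g$ with $\|\varphi-g\|<\tau$. Its length $t=\|g\|$ is positive because $\tau<1$. Let $n(\tau,u_0)$ and $C(\tau,u_0)$ be the width and parameter norm of $g/t$, so that $g/t$ competes in (2.3).

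Put $\kappa=a(\varphi,\varphi^{NN})=\eta/\|e\|$. Maximality gives $a(\varphi,g)\le t\kappa$. Since $(t-\kappa)^2\ge0$,

$$\boxed{\;1-\kappa^2\;\le\;1-2t\kappa+t^2\;\le\;1-2a(\varphi,g)+t^2\;=\;\|\varphi-g\|^2\;<\;\tau^2.\;}\tag{2.7}$$

The second expression is less than $1$, so $\kappa>0$. Also $\kappa\le1$ by the Cauchy–Schwarz inequality. Hence $\sqrt{1-\tau^2}<\kappa\le1$, which is (2.5). Next,

$$\|\varphi-\varphi^{NN}\|^2=2(1-\kappa)\le2(1-\kappa^2)<2\tau^2,$$

which is (2.4). Finally, (2.2) with $v=u_0+\eta\varphi^{NN}$ gives

$$\|u-u_S\|^2\le\|e-\eta\varphi^{NN}\|^2=(1-\kappa^2)\|e\|^2<\tau^2\|e\|^2,$$

which is (2.6). ∎

**Remark 2.3.** The Sobolev setting enters only through (2.1), which is also the input to the proof in [1]. The compactness proof works for any of the usual definitions of $H^s(\Omega)$. Density is necessary for the theorem: for $f\in B$, apply (1.1) with $u_0=u-f$ and let $\tau_1\to0$. Our convention for $H^s(\Omega)$ therefore costs no generality.

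**Remark 2.4.** The thresholds above are exactly those chosen in the proof of [1, Proposition 2.5], so the better constants do not come from larger networks. For these thresholds, (2.6) and the upper bound in (2.5) are sharp in the following sense. If $u_0=0$ and $S=\operatorname{span}\{\varphi^{NN}\}$, then $\|u-u_S\|=\sqrt{1-\kappa^2}\,\|e\|$. The choice $g=\kappa\varphi^{NN}$ is allowed for every $\tau\in(\sqrt{1-\kappa^2},1)$, and both bounds tend to equalities as $\tau\downarrow\sqrt{1-\kappa^2}$.

### 2.3. Repeated Subspace Augmentation

Start from any $u_0\in X$ and put $S_0=\operatorname{span}\{u_0\}$. At step $i\ge1$, choose a width $n_i$, a bound $C_i$ and an activation function $\sigma_i$ satisfying the hypotheses above. Let $\varphi_i$, $\varphi_i^{NN}$ and $\eta_i$ be the quantities of Section 2.2 with $u_{i-1}$ in place of $u_0$, and set

$$S_i=S_{i-1}+\operatorname{span}\{\varphi_i^{NN}\},\qquad u_i=u_{S_i}.$$

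This is the iteration of [1]. It ends if an iterate equals $u$.

**Theorem 2.5.** *For $1\le i\le j$, let $0<\tau_i<1$, $n_i\ge n(\tau_i,u_{i-1})$ and $C_i\ge C(\tau_i,u_{i-1})$, with the thresholds of Proposition 2.2 for the activation $\sigma_i$. Then*

$$\|\varphi_i-\varphi_i^{NN}\|<\sqrt2\,\tau_i,\qquad \eta_i\le\|u-u_{i-1}\|<\frac{\eta_i}{\sqrt{1-\tau_i^2}}$$

*for each such $i$, and*

$$\|u-u_j\|\le\|u-u_0\|\prod_{i=1}^j\tau_i.$$

*In particular, (1.1)–(1.3) hold.*

*Proof.* The space $S_i$ contains $u_{i-1}$ and $\varphi_i^{NN}$. Apply Proposition 2.2 at each step and multiply the inequalities (2.6). The bounds (1.1)–(1.3) follow because, for $0<\tau<1$,

$$\tau<\sqrt2\,\tau<\frac{2\tau}{1-\tau},\qquad\frac{1-\tau}{1+\tau}<1,\qquad\sqrt{1-\tau^2}>1-\tau>\frac{1-3\tau}{1-\tau}.\qquad∎$$

This completes the proof of the main theorem.

The same angle also controls the linear system that determines $u_N$. Let $K^{(N)}$ be the Gram matrix, with respect to $a$, of $u_0/\|u_0\|,\varphi_1^{NN},\dots,\varphi_N^{NN}$, where the first function is omitted if $u_0=0$. We bound its spectral condition number through its trace and determinant, a device taken from [3, 8].

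**Proposition 2.6.** *Assume the hypotheses of Theorem 2.5 with $j=N\ge1$, and assume $a(u-u_0,u_0)=0$. Then $K^{(N)}$ is nonsingular and*

$$\operatorname{cond}(K^{(N)})<\frac{1+\rho}{1-\rho},\qquad\text{where }\ \rho=\Big(1-\prod_{i=1}^N(1-\tau_i^2)\Big)^{1/2}<1.$$

*Proof.* The unit vector $\varphi_i$ is orthogonal to $S_{i-1}$, by assumption for $i=1$ and by (2.2) for $i>1$. Therefore

$$\operatorname{dist}(\varphi_i^{NN},S_{i-1})\ge a(\varphi_i,\varphi_i^{NN})>\sqrt{1-\tau_i^2}.\tag{2.8}$$

The Gram determinant is the product of the squares of these distances, so $\det K^{(N)}>1-\rho^2>0$.

The claim is trivial for a $1\times1$ matrix. Otherwise let $\lambda$ and $\mu$ be the largest and smallest eigenvalues. The diagonal entries equal $1$, so the eigenvalues have mean $1$. Replacing both $\lambda$ and $\mu$ by $(\lambda+\mu)/2$ preserves this mean, so the new list has product at most $1$ by the arithmetic–geometric mean inequality. Thus

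$$1-\rho^2<\det K^{(N)}\le\frac{4\lambda\mu}{(\lambda+\mu)^2}=1-\Big(\frac{\lambda-\mu}{\lambda+\mu}\Big)^2,$$

which rearranges to $\lambda/\mu<(1+\rho)/(1-\rho)$. ∎

We have $\rho\le(\sum_i\tau_i^2)^{1/2}<\gamma:=\sum_i2\tau_i/(1-\tau_i)$. The proposition therefore sharpens the bound $(1+\gamma)/(1-\gamma)$, stated for $\gamma<1$ in [1, Proposition 2.11].

**Remark 2.7.** The assumption $a(u-u_0,u_0)=0$ plays no part in Theorem 2.5. It holds for $u_0=0$, and can always be arranged by replacing $u_0$ with $u_{S_0}$. It is used tacitly in the proof of [1, Proposition 2.11] and cannot be dropped: if $u\in V^{\sigma_1}_{n_1,C_1}\cap B$ and $u_0=u/2$, then $\varphi_1^{NN}=u_0/\|u_0\|$ and $K^{(1)}$ is singular. For arbitrary $u_0$, (2.8) still shows that $\varphi_i^{NN}\notin S_{i-1}$ when $i>1$.

## 3. Applications

The algorithm in [1] returns $u_N$ as soon as $\eta_{N+1}\le\mathtt{tol}$. Suppose that the hypotheses of Theorem 2.5 hold at every step with $\tau_i=\tau$, and that $\|u-u_0\|>\mathtt{tol}$. Since $\eta_{i+1}\le\|u-u_i\|\le\tau^i\|u-u_0\|$, the algorithm terminates with

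$$N\le\Big\lceil\frac{\log(\|u-u_0\|/\mathtt{tol})}{\log(1/\tau)}\Big\rceil\qquad\text{and}\qquad\|u-u_N\|<\frac{\mathtt{tol}}{\sqrt{1-\tau^2}}.$$

This holds for every $\tau<1$, whereas (1.2) and (1.3) give such guarantees only for $\tau<1/3$.

The relative error of the estimator is of second order in $\tau$. For $\tau=1/4$, the bound (1.2) places the true error between $0.6\,\eta_i$ and $3\,\eta_i$, while Theorem 2.5 places it between $\eta_i$ and $1.033\,\eta_i$. This is consistent with the close agreement between estimated and true errors reported in [1, Section 3].

## 4. Conclusions

Convergence and error control for Galerkin neural networks both follow from the angle bound (2.7). That bound uses only the maximality of the chosen network and the nonnegativity of a square. It gives the theorem of Ainsworth and Dong with smaller constants and over the full range $0<\tau<1$. As in [1], the analysis concerns exact maximizers and exact integration, and does not cover training or quadrature errors.
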